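\documentclass[final,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumitem,tcolorbox}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\tcbset{left=2pt,right=2pt,top=2pt,bottom=2pt,sharp corners,colback=gray!9,boxrule=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\IE{\mathbb{E}}
\def\IP{\mathbb{P}}
\def\IR{\mathbb{R}}
\def\IC{\mathbb{C}}
\def\II{\mathbb{I}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\re{\operatorname{Re}}
\def\viol{\operatorname{viol}}

\begin{document}
\begin{frontmatter}
\title{Learning Optimal Network Prices from Projected Flows with Unknown Noise:
an Analyticity Threshold for the Congestion Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

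\begin{abstract}
A platform that prices a network for oblivious users observes realized flows, which are
latent demands projected onto a capacity box. We ask how many price deployments it needs to
reach the global Projected Performative Optimum ($\Pi$PO) when the joint law of the demand
noise is unknown. We assume a known invertible elasticity matrix, prices that move each
latent demand by at most a fixed multiple of the route capacity, and a normalized objective
built from a convex Lipschitz function $c$ of edge utilization.

The answer is decided by the complex singularities of $c$. Accuracy $\epsilon$ is attainable
with $\mathrm{poly}(1/\epsilon)$ deployments if and only if $c$ extends to a bounded
holomorphic function on a rhombus whose diagonal is the utilization range. Up to constants,
the best exponent is the reciprocal of the largest angle of such a rhombus. The upper bound
holds for every noise law and is independent of the network size. The lower bound already
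holds on one bottleneck, with a noise density within $1\%$ of a known Gaussian and with every
route active $99\%$ of the time. If $c$ has a kink, then $\exp(\Theta(\epsilon^{-2/3}))$
deployments are necessary and sufficient under weakly dependent noise, and
$\exp(O(1/\epsilon))$ suffice under arbitrary noise. In contrast, $O(\epsilon^{-2})$ samples
of the latent demand suffice for all these costs. The results concern data, and we make no
claim about running time.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Road operators, backbone providers and cloud platforms use prices to spread load over finite
capacity. Their users are often \emph{oblivious}: they react to posted prices and cannot
react to each other's momentary choices. Li, Ang and Stein \cite{las} model the resulting flow
as $x=\Pi_{[0,u]}(Bp+\zeta)$, where $p$ is the price, $B$ the elasticity matrix, $\zeta$ the
demand noise and $u$ the vector of route capacities. They call the minimization of expected
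congestion cost Optimal Network Pricing (ONP), and its solution the Projected Performative
Optimum ($\Pi$PO). One of their central questions is how much data a platform needs in order
to find it.

\paragraph{Latent Samples}
The sample bounds of \cite{las} are stated for quadratic costs and Gaussian noise. They use
Sample Average Approximation (SAA), which requires the following access.
\begin{tcolorbox}
\textbf{(A0) Latent samples.} The platform holds independent copies of $\zeta$, so it can
replay each scenario at every price.
\end{tcolorbox}
\noindent
Under A0 the shape of the cost is immaterial: $O(\epsilon^{-2})$ samples always suffice
(Prop.~\ref{prop:latent}).

\paragraph{Realized Flows}
A platform that does not know the noise law has no source of such samples. A saturated route
does not report its excess demand, and an empty route does not report how far its price must
fall. We therefore replace A0 by A1.
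\begin{tcolorbox}
\textbf{(A1) Realized flows.} In each deployment the platform posts a price $p$, which may
depend on the past, and observes $\Pi_{[0,u]}(Bp+\zeta)$ for a fresh $\zeta$ with unknown law.
\end{tcolorbox}
\noindent
Without the projection, A0 and A1 are equivalent, since $\zeta=x-Bp$. Any gap between them is
thus the statistical cost of the projection. Under A1 each coordinate $\zeta_r$ is seen
through a window of width $u_r$, which the price can move but cannot widen.

\paragraph{An Analyticity Threshold}
A quadratic cost involves only pairs of routes, and all pairs of windows are easy to visit. A
general cost involves the joint law of all routes on an edge, and there are exponentially
many combinations of windows. We determine for which costs this matters. Convexity does not
prevent it, and neither does infinite differentiability. What is needed, and what is enough,
is a bounded holomorphic extension to a rhombus.

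\paragraph{Contribution and Organization}
We work under the normalization A2 of \S\ref{sec:model}.
\begin{enumerate}[leftmargin=*]\setlength{\itemsep}{0pt}
\item \textbf{Theory.} In \S\ref{sec:main} we characterize the convex costs for which $\Pi$PO
is learnable with polynomially many deployments, and find the exponent up to constants
(Theorem~\ref{thm:main}). Beyond the threshold we find the order of the logarithm of the
sample complexity in two cases: each cost with a kink, under weak dependence
(Theorem~\ref{thm:kink}), and the worst cost of a given smoothness, under arbitrary noise
(Theorem~\ref{thm:smooth}). The hard instances are built in \S\ref{sec:lower}.
\item \textbf{Algorithm.} In \S\ref{sec:algo} one non-adaptive design, which chooses a random
window for each route, attains all our upper bounds. It needs no lower bound on the
probability that a route responds to price.
\item \textbf{Application.} In \S\ref{sec:appl} we classify standard costs. Power laws and
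the M/M/1 delay are polynomially learnable. Piecewise linear approximations of that same
delay are not.
\end{enumerate}
We conclude in \S\ref{sec:conc}. Proofs are in the Appendix.

\paragraph{Basic notation}
There are $n$ routes $r$, each a set of edges $e$. Each route serves one commodity, and the
$0/1$ matrix $K$ sums route flows by commodity. We write $[y]_a^b=\min(\max(y,a),b)$. A route
is \emph{active} if $0<x_r<u_r$. The letter $C$ denotes absolute constants, and $C_W$ denotes
constants depending only on the parameter $W$ of A2. Both may change from line to line.

\subsection{Literature Review}

\paragraph{Decision-Dependent Optimization}
Performative prediction was introduced in \cite{perdomo}. For unprojected location families,
the optimum can be learned at a polynomial rate \cite{miller} and with $\sqrt T$ regret
\cite{jagadeesan}. For general Lipschitz distribution maps, the regret exponent in
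\cite{jagadeesan} depends on a zooming dimension, which can grow with the number of decision
variables. Recent work treats the computational complexity \cite{anagnostides} and deployment
complexity \cite{farina} of stable solutions, and the cost of finding stationary points
\cite{du}. We study the global optimum of a projected location family. In \cite{las} the
sample size under A0 grows with $n$ and with $\pi_{\min}^{-4}$, where $\pi_{\min}$ is the
smallest activation probability.

\paragraph{Learning from Partial Observations}
Inventory control with censored demand is well studied \cite{huh}. Combinatorial bandits with
general rewards are tractable when the arms are independent \cite{chen}. The closest
dichotomy we know is due to Han, Wang and Chen \cite{han}. With adversarial inputs, and only
the total reward observed, they separate low-degree polynomial rewards from all others. Our
noise is i.i.d.\ over time, all route flows are observed, and the boundary turns out to be
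analyticity (Table~\ref{tab:lit}).

\paragraph{Sources of the Techniques}
Random windows behave like random erasures. Undoing erasures by analytic continuation is the
method of lossy population recovery \cite{moitra,polyanskiy}, and Prop.~\ref{prop:laplace}
adapts it. Logarithmic rates for nonsmooth functionals, obtained by approximating the
functional, go back to \cite{lepski}. Our hard laws resemble Gaussians with structure in a
hidden direction \cite{dks,clwe}. Those constructions give computational lower bounds, while
here the projection makes the bound information-theoretic. Lemma~\ref{lem:inverse} is an
inverse theorem in the style of Bernstein, proved with the Ehrenpreis cutoff functions
\cite[\S8.4]{hormander}.

\begin{table}[h!]
\centering\footnotesize
\caption{Feedback models and the costs they can handle.}\label{tab:lit}
\begin{tabular}{l|lll}
\hline
\textbf{Work}&\textbf{Observation}&\textbf{Noise}&\textbf{Cost or reward}\\ \hline
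\cite{las}&latent demand&Gaussian&quadratic\\
\cite{miller,jagadeesan}&unprojected response&unknown&smooth or Lipschitz\\
\cite{chen}&each chosen arm&independent arms&general\\
\cite{han}&total reward&adversarial&threshold: low degree\\ \hline
\textbf{Here}&projected flows&unknown, dependent&threshold: analyticity\\ \hline
\end{tabular}
\end{table}

\section{Formulating ONP with Nonlinear Congestion}\label{sec:model}

\subsection{The Congestion Cost}
Throughout, $c:[0,1]\to\IR$ is convex and $1$-Lipschitz with $c(0)=0$. Edge $e$ has
utilization $S_e(x)=b_e+h_e\sum_{r\ni e}x_r$, with background load $b_e\ge0$ and scale
$h_e>0$. It has weight $a_e\ge0$, and the vector $g\ge0$ collects linear route costs. Let
$\cP$ be a box of admissible prices, let $\lambda\ge0$, and put
$x(p)=\Pi_{[0,u]}(Bp+\zeta)$ with $\zeta\sim P$. The problem is
\begin{tcolorbox}\vspace{-3mm}
\begin{equation}\label{onp}
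\begin{aligned}
\min_{p\in\cP}\quad &f(p)=\IE\Big[\sum_e a_e\,c\big(S_e(x(p))\big)+\langle g,x(p)\rangle\Big]
+\tfrac\lambda2\|p\|_2^2\\
\text{s.t.}\quad &K\,\IE x(p)\ge l .
\end{aligned}\tag{ONP}
\end{equation}
\end{tcolorbox}
\noindent
The quadratic model of \cite{las} is the case $c(s)=s^2/2$. We fix an integer $W\ge1$ and
assume the following in all results.
\begin{tcolorbox}
\textbf{(A2) Normalization.} All data except $P$ are known, and $B$ is invertible. We have
$S_e(u)\le1$ for all $e$, and $\sum_ea_e+\langle g,u\rangle\le1$. As $p$ ranges over $\cP$,
each $(Bp)_r$ ranges over an interval of length at most $Wu_r$.
\end{tcolorbox}

\subsection{The Learning Problem}
We consider laws $P$ for which \eqref{onp} is feasible, with optimal value $f^*$. Put
$\viol(p)=\|(l-K\IE x(p))^+\|_1/\|u\|_1$. For $\epsilon\in(0,1)$, an
\emph{$\epsilon$-solution} is a price $p\in\cP$ with $f(p)\le f^*+\epsilon$ and
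$\viol(p)\le\epsilon$. During learning the platform may post any price in
$\IR^n$.\footnote{This freedom strengthens the lower bounds. Our algorithm posts only prices
in $\cP$ when $B$ is diagonal. For other $B$ it may leave $\cP$.}

\begin{definition}
$N_c(\epsilon)$ is the least $N$ with the following property. On every network satisfying A2,
some learner with $N$ deployments under A1 returns an $\epsilon$-solution with probability at
least $2/3$, whatever the law $P$. The \emph{exponent} of $c$ is
\[
\gamma(c)=\inf\{\gamma\ge1:\ N_c(\epsilon)=O(\epsilon^{-\gamma})\}\in[1,\infty].
\]
\end{definition}

The benchmark under A0 follows from a standard Rademacher argument.

\begin{proposition}[Latent Samples]\label{prop:latent}
Under A0, SAA with $CW^2\epsilon^{-2}$ samples returns an $\epsilon$-solution with probability
at least $2/3$, for every $c$ and $P$.
\end{proposition}

\paragraph{Nearly Gaussian instances}
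Our lower bounds use a narrow class. We call an instance \emph{nearly Gaussian} if
\begin{itemize}[leftmargin=*]\setlength{\itemsep}{0pt}
\item only one edge has $a_e>0$, and $B=-I$, $l=0$, $u_r=1$ for all $r$;
\item the density of $P$ lies between $0.99$ and $1.01$ times that of a known law
$\mathcal N(\mu,\sigma^2I)$;
\item at every $p\in\cP$, each route is active with probability at least $0.99$.
\end{itemize}

\section{Sample Complexity and Analyticity}\label{sec:main}
For $0<\alpha\le\pi/4$, consider the open rhombus
\[
\Diamond_\alpha=\{s\in\IC\setminus\{0,1\}:\ |\arg s|<\alpha,\ |\arg(1-s)|<\alpha\}.
\]

\begin{definition}[Analyticity Angle]
$\alpha(c)$ is the supremum of the $\alpha\le\pi/4$ for which $c$ extends from $(0,1)$ to a
bounded holomorphic function on $\Diamond_\alpha$. It is $0$ if there is no such $\alpha$.
\end{definition}

\begin{theorem}[Analyticity Threshold]\label{thm:main}
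\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]\setlength{\itemsep}{0pt}
\item If $c$ extends holomorphically to $\Diamond_\alpha$ with $|c|\le M$, where $M\ge1$, then
\[
N_c(\epsilon)\le\big(2M/(\alpha\epsilon)\big)^{C_W/\alpha}.
\]
\item Let $\gamma\ge1$ and $C_0>0$. Suppose that, for all $n$ and $\epsilon$,
$C_0(n/\epsilon)^\gamma$ deployments suffice on all nearly Gaussian instances with $n$ routes.
Then $\alpha(c)\ge1/(C\gamma)$.
\end{enumerate}
Consequently, with the convention $1/0=\infty$,
\[
\boxed{\ \frac1{C\,\alpha(c)}\ \le\ \gamma(c)\ \le\ \frac{C_W}{\alpha(c)}.\ }
\]
\end{theorem}
\noindent
So each cost falls into one of two cases. Either the sample size is polynomial in $1/\epsilon$
for all networks and all noise laws, or no polynomial in $n$ and $1/\epsilon$ suffices even
for nearly Gaussian instances.

\subsection{Beyond the Threshold}
We say that $c$ has a \emph{kink} if $c'$ jumps at some point of $(0,1)$. Our sharp upper
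bound for kinks uses one more assumption, with fixed $\Gamma\ge1.01$ and
$0<\sigma_0^2\le1/200$.
\begin{tcolorbox}
\textbf{(A3) Weak dependence.} We have $P\le\Gamma P^\otimes$ for some product law
$P^\otimes$, which may be unknown. Under $P^\otimes$, each $x_r(p)/u_r$ has variance at least
$\sigma_0^2$ at every $p\in\cP$.
\end{tcolorbox}

\begin{theorem}[Kinks]\label{thm:kink}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]\setlength{\itemsep}{0pt}
\item For every $c$ we have $N_c(\epsilon)\le\exp(C_W/\epsilon)$. For laws satisfying A3,
$\exp(C'\epsilon^{-2/3})$ deployments suffice, where $C'$ depends only on
$W,\Gamma,\sigma_0$.
\item If $c$ has a kink, there is $\kappa=\kappa(c)>0$ such that, for all small $\epsilon$,
$\exp(\kappa\epsilon^{-2/3})$ deployments are necessary. This holds on nearly Gaussian
instances that satisfy A3.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finite Smoothness]\label{thm:smooth}
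Fix an integer $q\ge2$. Let $\mathcal C_q$ be the set of costs $c\in C^q[0,1]$ whose first $q$
derivatives are bounded by $1$. Then, as $\epsilon\to0$,
\[
\sup_{c\in\mathcal C_q}N_c(\epsilon)=\exp\big(\Theta(\epsilon^{-1/q})\big),
\]
with constants depending on $q$ and $W$.
\end{theorem}

\section{Random Windows and Analytic Continuation}\label{sec:algo}
We estimate the objective at all prices simultaneously. We first handle functions of one
route, then products over routes, and then analytic functions of a sum.

\subsection{The Window Estimator}
Let $[\theta_r,\theta_r+Wd_ru_r]$ be the range of $(Bp)_r$ over $\cP$, so that $d_r\in[0,1]$.
Put $y_r=(\theta_r+\zeta_r)/u_r$ and
\[
X_r(\tau_r)=[y_r+d_r\tau_r]_0^1,\qquad \tau_r\in[0,W].
\]
Then $x_r(p)=u_rX_r(\tau_r(p))$ for an affine map $\tau:\cP\to[0,W]^n$. Our design draws
independent uniform indices $J_r\in\{0,\dots,W\}$ and observes $X_r(J_r)$ for all $r$. Put
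$D=2(W+1)$.

\begin{lemma}[One Route]\label{lem:window}
Let $\psi:[0,1]\to\IC$ be $L$-Lipschitz with $\psi(0)=0$. From $(J_r,X_r(J_r))$ one can compute
a $DL$-Lipschitz function $\hat\psi$ on $[0,W]$ such that
\[
\IE[\hat\psi(\tau)\mid\zeta]=\psi(X_r(\tau)),\qquad|\hat\psi(\tau)|\le D\|\psi\|_\infty
\qquad\text{for all }\tau .
\]
If $\psi$ is real and nonincreasing, then $\hat\psi\le0$.
\end{lemma}

An \emph{estimator} is a continuous function $\hat m$ on $[0,W]^n$ computed from $N$
deployments of this design. For continuous $\Phi:[0,1]^n\to\IC$, define
\begin{tcolorbox}\vspace{-1mm}
\[
\|\Phi\|_N=\inf_{\hat m}\ \sup_P\ \IE\sup_{\tau\in[0,W]^n}
\big|\hat m(\tau)-\IE\,\Phi(X(\tau))\big| .
\]
\end{tcolorbox}
\noindent
Estimators can be added and scaled, so $\|\cdot\|_N$ is a seminorm. The choice $\hat m=0$
gives $\|\Phi\|_N\le\|\Phi\|_\infty$.

\begin{lemma}[Products]\label{lem:product}
Let $\psi_r$ be $L_r$-Lipschitz with $\psi_r(0)=0$, and let $L\ge\max(1,\sum_rL_r)$. Suppose
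that $Z(\tau)=\prod_r(1+\hat\psi_r(\tau_r))$ satisfies $\IE|Z(\tau)|^2\le V$ for all $\tau$
and $P$. Then
\[
\Big\|\prod_r\big(1+\psi_r(X_r)\big)\Big\|_N\le C_W(V+L)\,N^{-1/5}.
\]
\end{lemma}

\subsection{Continuation of the Estimation Error}
Fix an edge and write its utilization as $S=b+\sum_rw_rX_r$, where $b,w_r\ge0$ and
$b+\sum_rw_r\le1$. The exponential $e^{-\xi S}$ is a product over routes, but the value of $V$
in Lemma~\ref{lem:product} can be exponential in $|\xi|$. We therefore place it in a
holomorphic family of bounded functions, some of which have $V=1$. The seminorm $\|\cdot\|_N$
obeys the maximum principle along such a family, which transfers accuracy from those members
to the one we want.

\begin{proposition}[Laplace Transform of the Load]\label{prop:laplace}
There is $\beta=\beta(W)>0$ such that, for $0<\alpha\le\pi/4$ and $|\arg\xi|=\pi/2-\alpha$,
\[
\|e^{-\xi S}\|_N+\|e^{-\xi(1-S)}\|_N\le C_W(1+|\xi|)\,N^{-\beta\alpha}.
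\]
\end{proposition}
\noindent
Cauchy's formula on the four sides of a rhombus expresses $c$ through exactly these
exponentials. This is how the angle $\alpha$ enters Theorem~\ref{thm:main}(i).

\begin{algorithm}[H]\small
\caption{Random-Window Pricing}\label{algo}
\For{$i=1,\dots,N$}{
draw independent uniform $J_r\in\{0,\dots,W\}$ for all routes\;
post the price with $(Bp)_r=\theta_r+d_ru_rJ_r$ and record the flows\;}
estimate each $\IE\,c(S_e)$ and each $\IE x_r$ as a function of $p$\;
substitute the real parts of these estimates to obtain $\hat f$ and $\widehat{\viol}$\;
return a minimizer of $\hat f$ over $\{p\in\cP:\widehat{\viol}(p)\le\epsilon/3\}$, or any
$p\in\cP$ if this set is empty\;
\end{algorithm}

\begin{lemma}[Plug-in Guarantee]\label{lem:plugin}
Let $N\ge C_W\epsilon^{-5}$. Suppose that each $\IE\,c(S_e)$ is estimated with expected uniform
error at most $\epsilon/20$ on $\cP$. Then Algorithm~\ref{algo} returns an $\epsilon$-solution
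with probability at least $2/3$.
\end{lemma}

\section{Hidden Optima and the Failure of Polynomial Learning}\label{sec:lower}
We first build a Gaussian instance with exponentially many tied optima. We then perturb the
noise so that one of them becomes better while the flows at almost all others barely change.

\subsection{The Bottleneck Network}
Fix an integer $m\ge1$, and numbers $h>0$ and $b$ with $[b,b+2mh]\subset[0,1]$. We call such a
triple \emph{admissible}. Take $n=2m$ routes of capacity $1$. Each consists of a private edge
with linear cost, followed by a common edge with utilization $S=b+h\sum_rx_r$ and weight $a$.
Set
\[
B=-I,\quad l=0,\quad a=10^{-3},\quad g_r=\tfrac1{2n},\quad
[p_{\min},p_{\max}]=[100,\,100.05].
\]
Under the law $P_0$, the $\zeta_r$ are independent $\mathcal N(100.75,\,0.1^2)$. Let $\cT$ be
the set of the $2^m$ price vectors that give one route in each pair $(2j-1,2j)$ the price
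$p_{\min}$ and the other the price $p_{\max}$.

\begin{lemma}[Tied Optima]\label{lem:ties}
There is $\lambda>0$ for which every $t\in\cT$ is a global minimizer of \eqref{onp} under $P_0$.
\end{lemma}

\begin{remark}
For $c(s)=s^2/2$ this is a Gaussian instance of the model in \cite{las}, with independent
noise, $\lambda>0$ and $\pi_{\min}>0.99$. The strong convexity theorem of \cite{las} therefore
cannot hold as stated. The almost-everywhere Hessian used there omits the contribution of the
projection's kinks. We do not use that theorem.
\end{remark}

\subsection{Hiding the Optimum}
For $t\in\cT$ let $\chi_t(\zeta)=\exp(i\sum_rx_r(t))$. With $\eta=1/200$ and a phase
$\vartheta$ chosen in the proof, define
\begin{equation}\label{eq:planted}
\frac{dP_t}{dP_0}=1+\eta\,\re\big(e^{i\vartheta}(\chi_t-\IE_0\chi_t)\big).
\end{equation}
No single price shows a route's flow at both $p_{\min}$ and $p_{\max}$. Each pair of routes
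therefore hides a fixed fraction of the signal $\chi_t$, on average over $t$, and these losses
multiply.

Let $Y\in[0,2]$ be the total flow of one pair at a price $t\in\cT$ under $P_0$. The gain at the
hidden price is governed by powers of the operator
\[
T_hc(s)=\IE\big[e^{iY}c(s+hY)\big].
\]

\begin{proposition}[Hidden Optimum]\label{prop:hidden}
The instances with laws $P_t$ are nearly Gaussian and satisfy A3. There is an absolute constant
$\varrho\in(0,1)$ with the following property. For every admissible $(m,h,b)$ and every learner
with $N\le\varrho^{-m}$ deployments, there is $t\in\cT$ such that, under $P_t$, the output
$\hat p$ satisfies
\[
f(\hat p)-f^*\ \ge\ \eta a\,|T_h^mc(b)|-2\varrho^{m/2}
\]
with probability at least $0.99$.
\end{proposition}
\noindent
Polynomial learnability thus forces $T_h^mc$ to decay exponentially in $m$. Since $T_h^m$
isolates the part of $c$ at frequency about $1/h$, this decay implies analyticity.

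\begin{lemma}[Inverse Theorem]\label{lem:inverse}
Let $k\ge1$ be an integer. Suppose that $|T_h^mc(b)|\le C_1e^{-m/k}$ for some $C_1$ and all
admissible $(m,h,b)$. Then $\alpha(c)\ge1/(Ck)$.
\end{lemma}

\section{Standard Congestion Costs}\label{sec:appl}

\begin{corollary}\label{cor:costs}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]\setlength{\itemsep}{0pt}
\item \textbf{Road traffic.} For $c(s)=s^q/q$ with any real $q\ge1$, we have
$N_c(\epsilon)\le(2/\epsilon)^{C_W}$.
\item \textbf{Queueing delay.} For the M/M/1 cost $s/(1+\delta-s)$ with headroom
$\delta\in(0,1]$, accuracy $\epsilon$ is attained with $(2/(\delta\epsilon))^{C_W}$ deployments.
\item \textbf{Soft overflow.} For $c(s)=\delta\ln(1+e^{(s-1/2)/\delta})-\mathrm{const}$ with
$\delta\in(0,1]$, we have $\gamma(c)=\Theta(1/\delta)$.
\item \textbf{Free-flow regimes.} If $c$ is affine on some interval but not on $[0,1]$, then
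$\gamma(c)=\infty$, even if $c$ is infinitely differentiable.
\end{enumerate}
\end{corollary}
\noindent
In IP traffic engineering, queueing delay is commonly replaced by a convex piecewise linear
cost \cite{fortz}, which turns the deterministic routing problem into a linear program. By
part (ii) and Theorem~\ref{thm:kink}, under A1 this replacement raises the worst-case sample
complexity from polynomial to exponential. We have not optimized the constants, and those in
the lower bounds are small.

\section{Conclusion}\label{sec:conc}
With known elasticities and an unknown noise law, the projection changes the statistical
nature of performative pricing. Latent samples give accuracy $\epsilon$ at cost
$O(\epsilon^{-2})$ for every convex Lipschitz edge cost. Realized flows give it at polynomial
cost exactly when the edge cost is bounded and holomorphic on a rhombus, and the angle of the
rhombus sets the exponent up to constants.

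\paragraph{Future works}
For costs with a kink and arbitrary noise, our bounds $\exp(\kappa\epsilon^{-2/3})$ and
$\exp(C_W/\epsilon)$ do not match. We also leave open the dependence of the exponent on $W$,
the case of unknown $B$, and projections onto convex sets other than boxes.

\section{Appendix}

\subsection{Cited Tools}
\begin{enumerate}[label=\textbf{(T\arabic*)},leftmargin=*]\setlength{\itemsep}{2pt}
\item \emph{Vector contraction} \cite{maurer}. Let $H_1,\dots,H_N:\IR^2\to\IR$ be
$\Lambda$-Lipschitz, and let $z_i(\tau)\in\IR^2$. For independent Rademacher signs,
\[
\IE\sup_\tau\sum_i\varepsilon_iH_i(z_i(\tau))\le\sqrt2\,\Lambda\,
\IE\sup_\tau\sum_i\sum_{k=1}^2\varepsilon_{ik}z_{ik}(\tau).
\]
\item \emph{Two constants} \cite[\S4.3]{ransford}. Let $I$ be a nondegenerate closed segment in
an open disc, not containing the center $z_0$. There is $\beta_0\in(0,1)$ such that every
holomorphic $F$ with $|F|\le1$ on the disc and $|F|\le\delta$ on $I$ has
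$|F(z_0)|\le\delta^{\beta_0}$.
\item \emph{Concentration functions} \cite{esseen}. Let $Y_r$ be independent, with independent
copies $Y_r'$. For $\Omega>0$ and every interval $I$ of length $1/\Omega$,
\[
\IP\Big(\sum_rY_r\in I\Big)\le
C\Big(\sum_r\IE\min\big(1,\Omega^2(Y_r-Y'_r)^2\big)\Big)^{-1/2}.
\]
\end{enumerate}
We also use an elementary bound. If the functions $\phi_i:[0,W]\to\IR$ are bounded by $L$ and
$L$-Lipschitz, then
\begin{equation}\label{eq:oneparam}
\IE\sup_\tau\Big|\sum_{i\le N}\varepsilon_i\phi_i(\tau)\Big|
\le\IE\Big|\sum_i\varepsilon_i\phi_i(0)\Big|+\int_0^W\IE\Big|\sum_i\varepsilon_i\phi_i'\Big|
\le(W+1)L\sqrt N .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:window}}
Drop the index $r$. Write $\tau=j+v$ with $j=\lfloor\tau\rfloor$, and put $X=X(\tau)$. We have
\[
X(j+1)-d(1-v)=[y+d\tau]_{-d(1-v)}^{1-d(1-v)},\qquad X(j)+dv=[y+d\tau]_{dv}^{1+dv}.
\]
Since $d\le1$, the first range contains $[0,v]$ and the second contains $[v,1]$. Hence
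\[
\min(X,v)=[X(j+1)-d(1-v)]_0^v,\qquad\max(X,v)=[X(j)+dv]_v^1 .
\]
The following function can therefore be computed from $(J,X(J))$:
\[
\hat\psi(\tau)=(W+1)\Big\{\II(J=j+1)\,\psi(\min(X,v))
+\II(J=j)\big(\psi(\max(X,v))-\psi(v)\big)\Big\}.
\]
It is unbiased because $\psi(\min(X,v))+\psi(\max(X,v))-\psi(v)=\psi(X)$. At $\tau=W$ the index
$j+1$ is never drawn, but there $v=0$ and its term is $\psi(0)=0$. The bound on $|\hat\psi|$
and the claim about its sign follow from the formula.

The function $\hat\psi$ vanishes outside $(J-1,J+1)$ and tends to $0$ at $J\pm1$. Its one-sided
limits at $J$ both equal $(W+1)\psi(X(J))$. So it is continuous. Between integers, each of $v$,
$\min(X,v)$ and $\max(X,v)$ is $1$-Lipschitz in $\tau$. This gives the Lipschitz constant
$DL$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}
\paragraph{Step 1 (Truncation)}
Given $\zeta$, the factors of $Z$ are independent. So
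$\IE Z(\tau)=\IE\prod_r(1+\psi_r(X_r(\tau_r)))$. Let $\bar Z$ be the projection of $Z$ onto the
disc of radius $\Lambda=N^{1/4}$, and let $\hat m$ be the sample mean of $\bar Z$. Its bias is
at most $\IE[|Z|\,\II(|Z|>\Lambda)]\le V/\Lambda$.

\paragraph{Step 2 (Heavy routes)}
Call $r$ heavy if $DL_r>1/2$, and light otherwise. There are at most $2DL$ heavy routes. Since
$|\hat\psi_r|\le DL_r$, both $Z$ and $\bar Z$ are $DLe^{DL}$-Lipschitz in the sup norm of
$\tau$. Restrict the heavy coordinates to a grid of mesh $(NDLe^{DL})^{-1}$. This changes
$\sup_\tau|\hat m-\IE\bar Z|$ by at most $2/N$. The logarithm of the grid size is at most
$C_WL(L+\ln N)$.

\paragraph{Step 3 (Light routes)}
Fix a grid point. For a light route, $\ln(1+\hat\psi_r)$ is bounded by $2DL_r$ and is
$2DL_r$-Lipschitz. In deployment $i$, let $z_i(\tau)$ be the sum of these logarithms and let
$G_i$ be the product of the heavy factors. Then $\bar Z_i$ is the projection of $G_ie^{z_i}$
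onto the disc. As a function of $z_i\in\IC$ this is $\Lambda$-Lipschitz: it is continuous, and
its derivative has norm at most $\Lambda$ both where the projection acts and where it does not.

Apply symmetrization and (T1) to the real and imaginary parts of $\pm\bar Z$. Each summand of
$z_i$ depends on a single coordinate of $\tau$, so \eqref{eq:oneparam} applies route by route.
The expected supremum of $|\hat m-\IE\bar Z|$ over the light coordinates is thus at most
$C_W\Lambda\sum_rL_r/\sqrt N$.

\paragraph{Step 4 (Union bound)}
One deployment changes this supremum by at most $2\Lambda/N$. By the bounded differences
inequality, maximizing over the grid adds at most $C_W\Lambda\sqrt{L(L+\ln N)/N}$ in
expectation. The total error is at most
\[
C_WN^{-1/4}\big(V+\sqrt{L(L+\ln N)}\big)\le C_W(V+L)N^{-1/5}.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:plugin} and Proposition~\ref{prop:latent}}
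Lemma~\ref{lem:product} with the single factor $1+X_r$ gives $\|X_r\|_N\le C_WN^{-1/5}$. So each
$\IE X_r$ is also estimated with expected uniform error at most $\epsilon/20$. By A2,
$\IE\sup_\cP|\hat f-f|\le\epsilon/20$. Each route serves one commodity, so also
$\IE\sup_\cP|\widehat{\viol}-\viol|\le\epsilon/20$.

By Markov's inequality, both suprema are at most $\epsilon/3$ with probability at least $0.7$.
In that event a true optimum belongs to the set over which $\hat f$ is minimized. The output
then has $f(\hat p)\le f^*+2\epsilon/3$ and $\viol(\hat p)\le2\epsilon/3$. This proves the lemma.

Under A0, use sample means. Symmetrization, contraction and \eqref{eq:oneparam} bound the
expected uniform error for $c(S_e)$ by $CW\sum_rw_r/\sqrt N\le CW/\sqrt N$. The same bound holds
for each $X_r$. The argument above then proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:laplace}}
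For each $\Phi$, the Hahn--Banach theorem gives a complex linear functional $\mathcal L$ with
$|\mathcal L(\cdot)|\le\|\cdot\|_N$ and $\mathcal L(\Phi)=\|\Phi\|_N$. It therefore suffices to
bound $|\mathcal L(e^{-\xi S})|$ for every $\mathcal L$ dominated by $\|\cdot\|_N$. Such a
functional is also dominated by the sup norm.

\paragraph{Step 1 (Real $\xi\ge0$)}
Let $\psi_r(x)=e^{-\xi w_rx}-1\in[-1,0]$, and consider the polynomial
\[
F(z)=\mathcal L\Big(\prod_r\big(1+z\psi_r(X_r)\big)\Big).
\]
Each factor is a convex combination of $1$ and $1-z$. So $|F|\le1$ on the disc $|z-1|\le1$.

For $z\in I=[1/(2D),1/D]$, Lemma~\ref{lem:window} gives $1+z\hat\psi_r\in[0,1]$. Hence
Lemma~\ref{lem:product} applies to the functions $z\psi_r$ with $V=1$ and $L=1+\xi$. It gives
$|F|\le C_W(1+\xi)N^{-1/5}$ on $I$. By (T2), with $\beta_0$ depending only on $W$,
\[
|\mathcal L(e^{-\xi S})|=e^{-\xi b}|F(1)|\le C_W(1+\xi)N^{-\beta_0/5}.
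\]

\paragraph{Step 2 (Complex $\xi$)}
The function $G(\xi)=\mathcal L(e^{-\xi S})/(1+\xi)$ is holomorphic and bounded by $1$ on
$\re\xi\ge0$. By Step 1 it is bounded by $C_WN^{-\beta_0/5}$ on the positive axis. Apply
Hadamard's three-lines theorem in the variable $\ln\xi$ on each of the two quadrants. For
$|\arg\xi|=\pi/2-\alpha$ it gives
\[
|G(\xi)|\le(C_WN^{-\beta_0/5})^{2\alpha/\pi}.
\]
This is the claim for $e^{-\xi S}$, with $\beta=2\beta_0/(5\pi)$.

\paragraph{Step 3 (Reflection)}
We have $1-S=b'+\sum_rw_r(1-X_r)$, where $b'=1-b-\sum_rw_r\ge0$. Also
\[
1-X_r(\tau_r)=[(1-y_r-d_rW)+d_r(W-\tau_r)]_0^1 .
\]
This has the same form as $X_r$, and $W-J_r$ is again uniform. So Steps 1 and 2 apply to
$1-S$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Let $\delta=\epsilon/50$ and $c_\delta(s)=c(\delta+(1-2\delta)s)$. Then
$|c-c_\delta|\le\delta$ on $[0,1]$. Let $R$ be the closed rhombus with angle $\alpha$ and real
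vertices $-\delta$ and $1+\delta$. The map $s\mapsto\delta+(1-2\delta)s$ sends $R$ into
$\Diamond_\alpha$. Hence, for $s\in[0,1]$,
\[
c_\delta(s)=\frac1{2\pi i}\oint_{\partial R}\frac{c_\delta(z)}{z-s}\,dz,
\qquad\text{with }|c_\delta|\le M\text{ on }\partial R .
\]
On the two left sides, $z=-\delta+\rho e^{\pm i\alpha}$ with $\rho\ge0$. Put
$\nu=e^{\pm i(\pi/2-\alpha)}$. Then $\re(\nu z)=-\delta\sin\alpha$ and $\re(\nu s)\ge0$, so
\[
\frac1{s-z}=\nu\int_0^\infty e^{t\nu z}\,e^{-t\nu s}\,dt ,
\]
and the integral converges in the sup norm on $[0,1]$. The seminorm $\|\cdot\|_N$ is continuous
for that norm, so it can be moved inside integrals. By Prop.~\ref{prop:laplace},
\[
\Big\|\frac1{S-z}\Big\|_N\le C_WN^{-\beta\alpha}\int_0^\infty(1+t)e^{-t\delta\sin\alpha}dt
\le\frac{C_WN^{-\beta\alpha}}{(\delta\alpha)^2}.
\]
On the two right sides the same bound follows after replacing $s,z$ by $1-s,1-z$. The perimeter
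of $R$ is at most $C$. Therefore
\[
\|c(S)\|_N\le\delta+C_WM(\delta\alpha)^{-2}N^{-\beta\alpha}.
\]
This is below $\epsilon/20$ once $N\ge(2M/(\alpha\epsilon))^{C_W/\alpha}$, for a suitable $C_W$.
The bound is the same for every edge, and Lemma~\ref{lem:plugin} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:ties}}
Write $f_0$ for the objective under $P_0$. For a scalar price $p$, put
$\bar x(p)=\IE_0[\zeta_1-p]_0^1$. Let $\phi$ be the density of $\zeta_1$. Note that $h\le1/n$.

\paragraph{Step 1 (Corners)}
At a corner of $\cP$ with $j$ prices equal to $p_{\max}$, the value $E_j=\IE_0c(S)$ depends only
on $j$. Raising two of the low prices reduces $S$ by amounts $\delta_1,\delta_2\ge0$. By symmetry
and the convexity of $c$,
\[
E_{j+2}-2E_{j+1}+E_j=\IE_0\big[c(S-\delta_1-\delta_2)-c(S-\delta_1)-c(S-\delta_2)+c(S)\big]\ge0 .
\]
The other terms of $f_0$ are affine in $j$. So the corner values form a convex sequence in $j$.

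Put $\Delta=\bar x(p_{\min})-\bar x(p_{\max})\in(0,0.05]$, and define $\lambda$ by
\[
\tfrac\lambda2(p_{\max}^2-p_{\min}^2)=\tfrac{\Delta}{2n}-a(E_{m+1}-E_m).
\]
Then the corner values at $j=m$ and $j=m+1$ are equal. By convexity they are minimal. Since
$|E_{m+1}-E_m|\le h\Delta\le\Delta/n$, we have $0<\lambda\le0.01/n$.

\paragraph{Step 2 (Separate concavity)}
On $[p_{\min},p_{\max}]$ we have $\bar x''(p)=\phi(p)-\phi(p+1)\le-0.04$. Indeed, $p+1$ is within
$3$ standard deviations of the mean, while $p$ is at least $7$ away. As a function of $p_r$,
$\IE_0c(S)$ is an $h$-Lipschitz function smoothed by $\phi$. Its second derivative is thus at
most $h\|\phi'\|_1\le10/n$. Therefore
\[
\partial^2f_0/\partial p_r^2\le\frac{10a}n-\frac{0.04}{2n}+\frac{0.01}n=0 .
\]
So $f_0$ is concave in each coordinate, and it attains its minimum at a corner. Every $t\in\cT$
is a corner with $j=m$. \qed

\subsection{Proof of Proposition~\ref{prop:hidden}}
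The ratio \eqref{eq:planted} has mean $1$ and lies in $[0.99,1.01]$. Under $P_0$, a latent demand
has mean in $[0.7,0.75]$ and standard deviation $0.1$. So a route is inactive with probability
below $0.007$, and its flow has variance above $1/200$. The instances are therefore nearly
Gaussian and satisfy A3. Their known data, including $\lambda$, do not depend on $t$.

Write $f_t$ for the objective under $P_t$. The random part of the cost is
$\ell(x)=a\,c(S)+\langle g,x\rangle$, and $|\ell|\le1$.

\paragraph{Step 1 (One route)}
Let $X(p)=[\zeta_1-p]_0^1$. For $t_1\in\{p_{\min},p_{\max}\}$ and $p\in\IR$, put
\[
V(t_1,p)=\IE_0\big|\IE_0[e^{iX(t_1)}\mid X(p)]\big|^2\le1 .
\]
Let $\bar p$ be the midpoint of the price interval. If $p\ge\bar p$, then $X(p)=0$ on the event
$\{\zeta_1\le\bar p\}$, and $e^{iX(p_{\min})}$ is not constant on that event. Hence
\[
1-V(p_{\min},p)\ge P_0(\zeta_1\le\bar p)\,
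\mathrm{Var}_0\big(e^{iX(p_{\min})}\mid\zeta_1\le\bar p\big)>0 ,
\]
and this bound does not depend on $p$. If $p\le\bar p$, the same argument applies to
$V(p_{\max},p)$ with the event $\{\zeta_1\ge\bar p+1\}$, on which $X(p)=1$. So there is an
absolute $\varrho<1$ such that
\begin{equation}\label{eq:loss}
\tfrac12\big(V(p_{\min},p)+V(p_{\max},p)\big)\le\varrho\qquad\text{for all }p\in\IR .
\end{equation}
Increase $\varrho<1$ so that it also bounds $|\IE_0e^{iX(t_1)}|$ and $|\IE_0e^{2iX(t_1)}|$ for
both values of $t_1$.

\paragraph{Step 2 (Gain at the hidden price)}
By independence of the pairs, $\IE_0[\chi_t\,c(S(x(t)))]=T_h^mc(b)$. Also
$|\IE_0\chi_t|\le\varrho^n$ and $|\IE_0[\chi_tx_r(t)]|\le\varrho^{n-1}$. Choose $\vartheta$ so
that $e^{i\vartheta}T_h^mc(b)=-|T_h^mc(b)|$. By Lemma~\ref{lem:ties}, $f_0(t)=f_0^*$. Hence
\begin{equation}\label{eq:gain}
f_t^*\le f_t(t)\le f_0^*-\eta a|T_h^mc(b)|+2\eta\varrho^{n-1}
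\le f_0^*-\eta a|T_h^mc(b)|+\varrho^{m/2}.
\end{equation}

\paragraph{Step 3 (One deployment)}
At a price $p\in\IR^n$, the likelihood ratio of the observed flows is $1+\Delta_{t,p}$, where
\[
\Delta_{t,p}=\eta\re\Big(e^{i\vartheta}\Big(\prod_r\IE_0[e^{ix_r(t)}\mid x_r(p)]
-\IE_0\chi_t\Big)\Big).
\]
The product has mean $\IE_0\chi_t$ and independent factors. So
$d_t(p):=\IE_0\Delta_{t,p}^2\le\eta^2\prod_rV(t_r,p_r)$. Bound the factors with even $r$ by $1$.
For uniform $t\in\cT$, the coordinates with odd $r$ are independent and uniform. By
\eqref{eq:loss},
\begin{equation}\label{eq:avg}
2^{-m}\sum_{t\in\cT}d_t(p)\le\eta^2\varrho^m\qquad\text{for all }p\in\IR^n.
\end{equation}
Since $|\ell|\le1$, we also have $|f_t(p)-f_0(p)|\le\sqrt{d_t(p)}$.

\paragraph{Step 4 (Adaptive learners)}
Let $\IP_0$ and $\IP_t$ be the laws of the whole interaction, including the output. We have
$-\ln(1+\Delta)\le-\Delta+\Delta^2$ for $|\Delta|\le1/2$. The chain rule for relative entropy
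therefore gives
\[
\mathrm{KL}(\IP_0\|\IP_t)\le\sum_{i\le N}\IE_0\,d_t(p^i),
\]
where $p^i$ is the $i$th posted price. The expectation is under $\IP_0$, which does not depend on
$t$. So \eqref{eq:avg} bounds the average over $t$ by $N\eta^2\varrho^m\le\eta^2$. By the
inequalities of Pinsker and Jensen, the average total variation distance is at most $\eta$.

Let $\mathcal A_t$ be the event $d_t(\hat p)\le\varrho^m$. By \eqref{eq:avg} and Markov's
inequality, the average of $\IP_0(\mathcal A_t)$ is at least $1-\eta^2$. Hence some $t$ has
$\IP_t(\mathcal A_t)\ge1-\eta^2-\eta>0.99$. On $\mathcal A_t$,
\[
f_t(\hat p)\ge f_0(\hat p)-\varrho^{m/2}\ge f_0^*-\varrho^{m/2}.
\]
Together with \eqref{eq:gain}, this proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:inverse}}
Fix $s_0\in(0,1)$ and put $\rho=\min(s_0,1-s_0)$. Replace $c$ by $s\mapsto c(s_0+\rho s)$ on
$[-1,1]$, extended by zero. Then $|c|\le1$, and the hypothesis holds with the same $C_1,k$
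whenever $[b,b+2mh]\subset[-1,1]$.

\paragraph{Step 1 (Cutoffs)}
For an integer $\nu\ge1$, let $\chi$ be the indicator of $[-\frac38,\frac38]$ convolved $\nu$
times with the uniform density on $[-\frac1{8\nu},\frac1{8\nu}]$. Then $0\le\chi\le1$, $\chi=1$
on $[-\frac14,\frac14]$, and $\chi$ is supported in $[-\frac12,\frac12]$. Placing one derivative
on each uniform density gives $\|\chi^{(\nu)}\|_1\le(8\nu)^\nu$.

\paragraph{Step 2 (An operator identity)}
Let $\omega\ge256k\nu$, and put
\[
h=1/\omega,\qquad x=\sqrt{\omega/(k\nu)}\ge16,\qquad y=\lceil x\rceil\le2x,\qquad \mu=y\nu .
\]
Let $\Sigma\in[0,2k]$ be a sum of $k$ independent copies of $Y$. Define the averaging operator
$UF(s)=\IE F(s+h\Sigma)$, and put $\tilde c(s)=e^{i\omega s}c(s)$. Then
$U^\mu\tilde c(s)=e^{i\omega s}T_h^{k\mu}c(s)$. By hypothesis,
\begin{equation}\label{eq:small}
|U^\mu\tilde c(s)|\le C_1e^{-\mu}\qquad\text{if }[s,s+2kh\mu]\subset[-1,1].
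\end{equation}
We use the polynomial identity
\begin{equation}\label{eq:points}
1=U^\mu\sum_{j<\nu}\binom{\mu+j-1}{j}(1-U)^j+(1-U)^\nu\sum_{j<\mu}\binom{\nu+j-1}{j}U^j .
\end{equation}
For a number $U\in[0,1]$, it says that a coin with bias $U$ shows either $\mu$ heads before $\nu$
tails, or $\nu$ tails before $\mu$ heads. So it holds identically. In each of the two sums, the
coefficients add up to at most $\binom{\mu+\nu}{\nu}\le(2ey)^\nu$.

\paragraph{Step 3 (Fourier decay)}
Apply \eqref{eq:points} to $\tilde c$ and integrate against $\chi$. All shifts are at most
$2kh(\mu+\nu)\le4y/x^2\le\frac12$, so \eqref{eq:small} applies to the first term. Since
$\|1-U\|\le2$ in the sup norm and $y^2e^{-y}\le1$, that term contributes at most
\[
C_1e^{-y\nu}(4ey)^\nu\le C_1(4e/x)^\nu .
\]
In the second term, move $(1-U)^\nu$ onto $\chi$. The adjoint satisfies
$\|(1-U^*)F\|_1\le2kh\|F'\|_1$. So this term contributes at most
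\[
(2kh)^\nu(8\nu)^\nu(2ey)^\nu=(32ey/x^2)^\nu\le(64e/x)^\nu .
\]
Put $\Xi=(64e)^2k\nu$, which exceeds $256k\nu$. We have shown that
\[
\Big|\int\chi(s)c(s)e^{i\omega s}ds\Big|\le(C_1+1)\,(\Xi/|\omega|)^{\nu/2}
\qquad\text{for }|\omega|\ge\Xi ,
\]
where negative $\omega$ follow by conjugation. The integral is at most $1$ in modulus for all
$\omega$.

\paragraph{Step 4 (Analyticity)}
For $j\ge0$ take $\nu=2j+4$. By Fourier inversion, $c$ is $j$ times continuously differentiable on
$(-\frac14,\frac14)$, and there
\[
|c^{(j)}|\le(C_1+2)\,\Xi^{j+1}\le C_2(Ck)^j\,j! .
\]
Here $C_2$ depends only on $C_1$ and $k$, and we used $(2j+4)^{j+1}\le2e^2(4e)^jj!$. So the Taylor
series at $0$ extends $c$ to the disc of radius $r=1/(2Ck)$, with modulus at most $2C_2$.

Now undo the rescaling. The original $c$ extends to the disc of radius $r\min(s_0,1-s_0)$ around
each $s_0\in(0,1)$, with a bound independent of $s_0$. If two of these discs meet, their
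intersection is connected and contains a real segment, so the two extensions agree. The union of
the discs contains $\Diamond_{\arctan r}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
Let $(m,h,b)$ be admissible, and put $\epsilon_m=2mC_0^{1/\gamma}\varrho^{m/\gamma}$. For large
$m$ we have $\epsilon_m<1$, and by assumption $\varrho^{-m}$ deployments give an
$\epsilon_m$-solution with probability at least $2/3$. Since $2/3+0.99>1$, Prop.~\ref{prop:hidden}
yields
\[
\eta a|T_h^mc(b)|\le\epsilon_m+2\varrho^{m/2}.
\]
For the remaining $m$ use $|T_h^mc|\le1$. Thus $|T_h^mc(b)|\le C_1\varrho^{m/(2\gamma)}$, with
$C_1$ independent of $(m,h,b)$. Apply Lemma~\ref{lem:inverse} with
$k=\lceil2\gamma/\ln(1/\varrho)\rceil\le C\gamma$. This proves (ii). The bounds on $\gamma(c)$
follow from (i) and (ii). \qed

\subsection{Upper Bounds in Theorems~\ref{thm:kink} and~\ref{thm:smooth}}
Fix an edge, and put $\Psi(\omega)=\sum_r\min(1,\omega^2w_r^2)$. This function is continuous and
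nondecreasing in $|\omega|$. Since $\min(1,z^2)\le|z|$ and $\sum_rw_r\le1$, we have
$\Psi(\omega)\le|\omega|$.

\paragraph{Step 1 (One frequency)}
Take $\psi_r(x)=e^{i\omega w_rx}-1$. Then $|1+\psi_r|=1$ and
$\|\psi_r\|_\infty\le\min(2,|\omega|w_r)$. By Lemma~\ref{lem:window},
\[
\IE\big[|1+\hat\psi_r|^2\mid\zeta\big]=1+\mathrm{Var}(\hat\psi_r\mid\zeta)
\le1+4D^2\min(1,\omega^2w_r^2).
\]
Lemma~\ref{lem:product} gives
$\|e^{i\omega S}\|_N\le C_W(e^{4D^2\Psi(\omega)}+|\omega|)N^{-1/5}$.

\paragraph{Step 2 (Band-limited approximation)}
Let $k=\ln N/(40D^2)$, and take $N$ large enough that $k\ge1$. Let $\Omega$ be the largest number
in $[k,k^{3/2}]$ with $\Psi(\Omega)\le k$. It exists because $\Psi(k)\le k$.

Extend $c$ to a bounded continuous function supported in $[-1,2]$ whose second derivative is a
measure of total variation at most $C$. Convexity and the Lipschitz bound allow this. Fix an even
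Schwartz function $H$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put
$c_\Omega=c*\Omega H(\Omega\,\cdot)$. By Fourier inversion and Step 1,
\[
\|c_\Omega(S)\|_N\le C_W\,\Omega\,(N^{1/10}+\Omega)\,N^{-1/5}\le C_WN^{-1/20}.
\]
We use an estimator of $\IE c_\Omega(S)$ as our estimator of $\IE c(S)$. It remains to bound the
bias.

\paragraph{Step 3 (Bias)}
Let $R(s)=s^+-\int(s-z)^+H(z)dz$. Since $H$ is even with integral $1$, $R$ is bounded and decays
rapidly at both ends. We have
\[
c(s)-c_\Omega(s)=\Omega^{-1}\int R(\Omega(s-z))\,c''(dz).
\]
Splitting the line into intervals $I$ of length $1/\Omega$ gives
\[
\IE|c(S)-c_\Omega(S)|\le\frac C\Omega\ \sup_{|I|=1/\Omega}\IP(S\in I).
\]
\begin{itemize}[leftmargin=*]\setlength{\itemsep}{2pt}
\item \emph{Arbitrary noise.} The bias is at most $C/k$.
\item \emph{Under A3.} If $\Omega=k^{3/2}$, the bias is at most $Ck^{-3/2}$. Otherwise
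$\Psi(\Omega)=k$. Let $X_r'$ be an independent copy of $X_r$ under $P^\otimes$. Since
$|X_r-X_r'|\le1$,
\[
\IE\min\big(1,\Omega^2w_r^2(X_r-X_r')^2\big)\ge2\sigma_0^2\min(1,\Omega^2w_r^2).
\]
By (T3) and $P\le\Gamma P^\otimes$, we get $\IP(S\in I)\le C\Gamma/(\sigma_0\sqrt k)$. In both
cases the bias is at most $C\Gamma\sigma_0^{-1}k^{-3/2}$.
\item \emph{For $c\in\mathcal C_q$.} Choose the extension to be $C^q$, with derivatives bounded in
terms of $q$. All moments of $H$ of positive order vanish. Taylor's formula then gives
$\|c-c_\Omega\|_\infty=O(\Omega^{-q})=O(k^{-q})$. In this case all constants may depend on $q$.
\end{itemize}
Take $k$ to be a large multiple of $\epsilon^{-1}$, $\epsilon^{-2/3}$ or $\epsilon^{-1/q}$,
respectively, and apply Lemma~\ref{lem:plugin}. \qed

\subsection{Lower Bounds in Theorems~\ref{thm:kink} and~\ref{thm:smooth}}
Let $\Sigma\in[0,2m]$ be a sum of $m$ independent copies of $Y$. Then
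$T_h^mc(b)=\IE[e^{i\Sigma}c(b+h\Sigma)]$ and $\mathrm{Var}\,\Sigma\le m/2$.

\paragraph{Kinks}
Suppose that $c''$ has an atom of mass $\Delta>0$ at $s_0\in(0,1)$. Put
\[
\rho=\min(s_0,1-s_0),\qquad h=\frac{\rho}{8m},\qquad\delta=h\sqrt{2m},\qquad b_0=s_0-h\IE\Sigma .
\]
For large $m$, every $b$ with $|b-b_0|\le2\delta$ is admissible. Fix a smooth $\chi:\IR\to[0,1]$
that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let
$\psi(b)=e^{ib/h}\chi((b-b_0)/\delta)$. Integrating by parts twice gives
\[
\int T_h^mc(b)\,\psi''(b)\,db
=\int_{(0,1)}e^{is/h}\;\IE\chi\Big(\frac{s-s_0-h(\Sigma-\IE\Sigma)}{\delta}\Big)\,c''(ds).
\]
By Chebyshev's inequality, the expectation is at least $3/4$ at $s=s_0$. At every other $s$ it
tends to $0$ as $m\to\infty$. By dominated convergence, the right side has modulus at least
$\Delta/2$ for large $m$.

On the other hand, $\|\psi''\|_1\le C\delta/h^2\le Cm^{3/2}/\rho$. So some admissible $b$ has
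\[
|T_h^mc(b)|\ge\Delta\rho\,m^{-3/2}/C .
\]
Take $m=\lfloor\kappa'\epsilon^{-2/3}\rfloor$ with a small $\kappa'=\kappa'(c)>0$. For small
$\epsilon$, the error in Prop.~\ref{prop:hidden} then exceeds $\epsilon$. So more than
$\varrho^{-m}$ deployments are necessary.

\paragraph{Finite smoothness}
Take $b=0$, $h=1/(2m)$ and
\[
c(s)=\tfrac14s^2+\tfrac14h^q(\cos(s/h)-1).
\]
This cost is convex and lies in $\mathcal C_q$. We have
\[
T_h^mc(0)=\tfrac18h^q\big(1+\IE e^{2i\Sigma}-2\IE e^{i\Sigma}\big)
+\tfrac14\IE\big[e^{i\Sigma}(h\Sigma)^2\big].
\]
The first two expectations have modulus at most $\varrho^{n}$. The last is an average of terms
$\IE[e^{i\Sigma}x_rx_{r'}]$, each of modulus at most $\varrho^{n-2}$. So $|T_h^mc(0)|\ge h^q/10$ for
large $m$. Take $m=\lfloor\kappa'\epsilon^{-1/q}\rfloor$ with a small $\kappa'>0$ and apply
Prop.~\ref{prop:hidden}. \qed

\subsection{Proof of Corollary~\ref{cor:costs}}
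On $\Diamond_{\pi/4}$ we have $|s|\le1$ and $0<\re s<1$. So $s^q/q$ is holomorphic and bounded by
$1$ there, and Theorem~\ref{thm:main}(i) gives (i).

For (ii), multiply the objective by $\delta^2/2$. The edge cost becomes $1$-Lipschitz on $[0,1]$.
It is bounded by $1$ on $\Diamond_{\pi/4}$, because $|1+\delta-s|\ge\delta$ there. Apply
Theorem~\ref{thm:main}(i) with accuracy $\epsilon\delta^2/2$.

The cost in (iii) is holomorphic on the strip $|\operatorname{Im}s|<\pi\delta$, and its derivative
has poles at $\frac12\pm i\pi\delta$. Hence $\alpha(c)=\min(\pi/4,\arctan2\pi\delta)$.

In (iv), a holomorphic extension would be affine by the identity theorem. So $\alpha(c)=0$. \qed

\end{document}
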